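# EULER TOURS GIVE A SHORT PROOF OF THE CRITICAL-RANK DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each experiment determines which experiments can follow it, the time needed to certify a hypothesis at level $b$ obeys a rank dichotomy. Anonymous (2026) proved that the excess over the first-order benchmark is $O(\log b)$ if critical circulations span all relative likelihood directions, and $\Theta(\sqrt b)$ if they miss a noisy one. We give a short, self-contained proof under the same assumptions and improve $O(\log b)$ to $O(1)$. A fixed family of Euler tours turns the access graph into a menu of repeatable experiments. One greedy policy on this menu attains both upper bounds. The lower bound is a second-moment calculation at one stopping time. No concentration inequality is used, and the certification time is never localized.

## 1 INTRODUCTION

A sequential learner certifies a hypothesis by raising its log-likelihood ratio against every alternative to a level $b$. Under dynamic access, the learner walks on a directed graph whose edges are experiments. A linear program gives the best long-run rate $C$ and singles out a subgraph of critical edges. The second-order question is how far the optimal expected time $V(b)$ lies above $b/C$.

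The main theorem of Anonymous (2026, Theorem 6), hereafter the source paper, answers this question by the rank of the relative drifts of critical circulations. Its proof builds two policies, one for each upper bound, and gives each a tail analysis. Its lower bound places the certification time in a window of width $O(\sqrt b)$ and carries a fluctuation across that window. All three arguments control the distribution of the certification time. The theorem concerns only expectations, and optional stopping turns out to be enough.

**Contributions.** First, we replace the two policies by one. It chooses among finitely many Euler tours, does not depend on $b$, and needs no connecting paths. A quadratic drift inequality gives it $O(\sqrt b)$ excess at every rank.

Second, at full rank, one supermartingale shows that this policy has bounded excess. Hence
$$V(b)=b/C+O(1).$$
The source paper obtains a bounded remainder only for its Flex and Split examples.

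Third, we prove the lower bound directly, for every policy and every $b\ge1$. It follows by taking expectations in a pathwise inequality.

**Relation to prior work.** The model, the dichotomy and the accounting identity are due to the source paper. For freely repeatable experiments, second-order results go back to Keener (1984) and to Lalley & Lorden (1986), who obtain bounded excess from an inward drift. Our policy is the inner-product rule of Blackwell (1956), applied at returns to a fixed state as in Shimkin & Shwartz (1993). Our lower bound borrows from Peng & Cheng (2026) the device of stopping a martingale at a square-root radius. Appendix B assigns credit step by step and compares the proofs.

## 2 THE CERTIFICATION PROBLEM AND ITS BENCHMARK

### 2.1 Certification on an access graph

Fix the true hypothesis and drop it from the notation. There are $r$ alternatives. Let $G=(\mathcal Z,E)$ be a finite, strongly connected directed multigraph with initial state $Z_0=z_0$. We write $e:z\to z'$ for an edge. Each edge carries a random log-likelihood vector $X_e\in\mathbb R^r$ with mean $d(e)$ and $|X_e^j|\le L$.

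At time $t$, a causal policy chooses an edge $e_t:Z_{t-1}\to Z_t$, measurably with respect to the history $\mathcal F_{t-1}$, which includes any randomization. It receives an increment $X_t$ whose conditional law is that of $X_{e_t}$. Set
$$S_t=\sum_{s\le t}X_s,\qquad T_b=\inf\{t:\min_jS_t^j\ge b\},\qquad V(b)=\inf_\pi\mathbb E^\pi T_b .$$
Throughout, $b\ge1$ and $\|\cdot\|$ is the Euclidean norm. The letter $K$ denotes a constant that may change between occurrences. Neither $K$ nor the constants in $O(\cdot)$ depend on $b$ or on the policy.

### 2.2 The first-order rate

Let $B$ be the incidence matrix of $G$, and let $\mathbf D$ have columns $d(e)$. The first-order rate is the maximum of $\min_j(\mathbf Dw)_j$ over $w\ge0$ with $Bw=0$ and $\mathbf 1^\top w=1$. By linear programming duality, it equals
$$C=\min_{\lambda,h}\ \max_{e:z\to z'}\{\lambda^\top d(e)+h(z')-h(z)\},\tag{1}$$
where $\lambda$ ranges over probability vectors and $h:\mathcal Z\to\mathbb R$ satisfies $h(z_0)=0$. The *slack* of an edge under $(\lambda,h)$ is
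$$\Delta(e)=C-\lambda^\top d(e)-h(z')+h(z).$$
Thus $(\lambda,h)$ is optimal in (1) exactly when all its slacks are nonnegative.

## 3 THE CRITICAL GRAPH AS A MENU OF TOURS

### 3.1 Critical edges and relative drift

An edge is *critical* if its slack is zero under every optimal pair. Let $E^\circ$ be the set of critical edges, and let $B^\circ,\mathbf D^\circ$ be the restrictions of $B,\mathbf D$ to $E^\circ$. Elements of $\ker B^\circ$ are called *circulations*.

**Standing assumptions.** As in the source theorem, $C>0$, some optimal $\lambda$ has full support, and $G^\circ=(\mathcal Z,E^\circ)$ is strongly connected.

Fix any $(\lambda,h)$ in the relative interior of the optimal set. If a nonnegative affine function on a convex set vanishes at a relative interior point, it vanishes on the whole set. Applying this to each multiplier coordinate and each slack gives
$$\lambda_j>0\ \text{ for all }j,\qquad \Delta(e)=0\iff e\in E^\circ.\tag{2}$$
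In particular $E^\circ$ is nonempty, since the maximum in (1) is attained.

The projection $Px=x-(\lambda^\top x)\mathbf 1$ has kernel $\operatorname{span}\{\mathbf 1\}$. It therefore identifies the relative likelihood space $\mathbb R^r/\operatorname{span}\{\mathbf 1\}$ with $\mathsf H=\lambda^\perp$. The critical circulation image is
$$\mathcal L=P\mathbf D^\circ(\ker B^\circ)\subseteq\mathsf H .$$
*Full rank* means $\dim\mathcal L=r-1$, that is, $\mathcal L=\mathsf H$.

### 3.2 A balanced family of tours

A *tour* is a nonempty closed walk in $G^\circ$ starting at $z_0$. Its relative drift is $\mu_\gamma=P\sum_{e\in\gamma}d(e)$, with edges counted by multiplicity.

**Proposition 1 (Balanced tours).** *There are a finite nonempty set $\Gamma$ of tours and a number $\eta\ge0$ such that*
$$\min_{\gamma\in\Gamma}y^\top\mu_\gamma\le-\eta\|y\|\qquad\text{for all }y\in\mathsf H.\tag{3}$$
*At full rank, one can take $\eta>0$.*

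**Why tours suffice.** Some circulation is positive on every critical edge and has zero relative drift. Surround it by positive rational circulations. After scaling, each of these is the edge count of a single closed walk. Appendix A.1 gives the proof.

## 4 ACCOUNTING FOR THE EXCESS TIME

### 4.1 Imbalance and slack

Define the nonnegative processes
$$I_t=\lambda^\top S_t-\min_jS_t^j,\qquad D_t=\sum_{s\le t}\Delta(e_s).$$

**Lemma 2 (Accounting).** *Every causal policy with $\mathbb ET_b<\infty$ satisfies*
$$C\,\mathbb ET_b=b+\mathbb EI_{T_b}+\mathbb ED_{T_b}+O(1).\tag{4}$$
*In particular, $V(b)\ge b/C-O(1)$.*

This identity is from the source paper. Its brief proof is included in Appendix A.2.

### 4.2 One policy for both regimes

The *greedy tour policy* runs tours from $\Gamma$ one after another. At the start $t$ of each tour, it selects a $\gamma\in\Gamma$ minimizing $(PS_t)^\top\mu_\gamma$, with ties broken in a fixed order. It is causal, uses only critical edges, and does not depend on $b$.

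**Proposition 3.** *At every rank, the greedy tour policy satisfies $\mathbb ET_b\le b/C+O(\sqrt b)$.*

The proof, in Appendix A.3, expands a square and applies (3).

## 5 THE DICHOTOMY WITH A BOUNDED REMAINDER

Call $v\in\mathbb R^r\setminus\{0\}$ a *missing contrast* if $v^\top\mathbf 1=0$ and $v^\top\mathbf D^\circ x=0$ for every circulation $x$. Its least critical variance rate is
$$\underline\nu(v)=\min\Big\{\sum_{e\in E^\circ}w_e\operatorname{Var}(v^\top X_e):\ w\ge0,\ B^\circ w=0,\ \mathbf 1^\top w=1\Big\}.$$

**Theorem 4 (Critical-rank dichotomy).** *Under the standing assumptions:*

**(a)** *If $\dim\mathcal L=r-1$, the greedy tour policy satisfies $\mathbb ET_b\le b/C+O(1)$. Hence $V(b)=b/C+O(1)$.*

**(b)** *If some missing contrast $v$ has $\underline\nu(v)>0$, there is $c>0$ such that*
$$\mathbb EI_{T_b}+\mathbb ED_{T_b}\ge c\sqrt b-1\tag{5}$$
*for every $b\ge1$ and every causal policy with $\mathbb ET_b<\infty$. Hence $V(b)=b/C+\Theta(\sqrt b)$.*

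Part (a) strengthens Theorem 6(a) of the source paper. Dividing (5) by $\sqrt b$ gives the policy-uniform limit inferior in its Theorem 6(b).

**Proof mechanism.** For (a), let $\rho=\|PS\|$, and let $U$ be $\lambda^\top S-b$ less a constant. Up to certification, $U\le\rho$. At full rank, $\rho$ drifts down whenever it is large, while $U$ always drifts up. These two drifts make $\mathrm e^{\beta U}(\mathrm e^{\alpha\rho}-A)$ a supermartingale for suitable constants, which bounds the expected terminal value of $U$.

For (b), let $M$ be the martingale part of $v^\top S$. At certification, $|M|\le K(1+I+D)$. Stop earlier if $|M|$ reaches $\sqrt b$. Then either $|M|$ is large, or at least $b/L$ steps have passed and variance has accumulated. Both cases are charged to $\mathbb E[1+I_{T_b}+D_{T_b}]$. The proofs are in Appendices A.4 and A.5.

**Discussion.** When every missing contrast has $\underline\nu(v)>0$, the excess is either bounded or of order $\sqrt b$, and one policy has the optimal order in both cases. We have not optimized the constants or the tour lengths. The sharp coefficients in the source paper's examples are separate results and are not reproved here.

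## A PROOFS

Besides the duality in (1), we use three textbook results.

- **Stiemke's alternative** (Stiemke, 1915). If the kernel of a real matrix contains no strictly positive vector, then its row space contains a nonzero nonnegative vector.
- **Euler's theorem.** A finite, strongly connected directed multigraph with equal in-degree and out-degree at every vertex has a closed walk, from any prescribed vertex, that uses each edge exactly once.
- **Optional stopping.** A supermartingale $F$ satisfies $\mathbb EF_\sigma\le\mathbb EF_0$ at bounded stopping times. A martingale $M$ with bounded increments satisfies $\mathbb E[M_\tau\mid\mathcal F_\sigma]=M_\sigma$ for stopping times $\sigma\le\tau$ with $\mathbb E\tau<\infty$.

### A.1 Proof of Proposition 1

We first find a strictly positive $w\in\mathbb R^{E^\circ}$ with $B^\circ w=0$ and $P\mathbf D^\circ w=0$. Suppose there is none. Stiemke's alternative gives $u\in\operatorname{range}(P^\top)$ and $\psi:\mathcal Z\to\mathbb R$ such that
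$$a(e)=u^\top d(e)+\psi(z')-\psi(z),\qquad e:z\to z',$$
is nonnegative and not identically zero on $E^\circ$. We may take $\psi(z_0)=0$, and $u^\top\mathbf 1=0$ because $P\mathbf 1=0$. The pair $(\lambda-\varepsilon u,\,h-\varepsilon\psi)$ has slacks $\Delta+\varepsilon a$. By (2), for small $\varepsilon>0$, these are nonnegative on all of $E$ and $\lambda-\varepsilon u$ is a probability vector. The pair is then optimal and gives a critical edge positive slack, a contradiction.

Since $B^\circ$ is an integer matrix, $\ker B^\circ$ has a basis of integer vectors. In the coordinates of this basis, take a box with rational corners that has $w$ in its interior. Make it small enough that every corner is a strictly positive circulation. Multiplying a corner by a common denominator gives a positive integer circulation $x$. Apply Euler's theorem to the graph with $x_e$ copies of each critical edge $e$. This yields a tour with relative drift $P\mathbf D^\circ x$. Let $\Gamma$ contain one such tour for each corner.

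The linear functional $x\mapsto y^\top P\mathbf D^\circ x$ vanishes at the interior point $w$. So it either vanishes on all of $\ker B^\circ$ or is negative at some corner. Thus $\min_\gamma y^\top\mu_\gamma\le0$, with strict inequality unless $y\perp\mathcal L$. This proves (3) with $\eta=0$. If $\mathcal L=\mathsf H$, the minimum is continuous and negative on the unit sphere of $\mathsf H$, and compactness gives $\eta>0$. (If $r=1$, then $\mathsf H=\{0\}$ and any $\eta>0$ works.) $\square$

### A.2 Proof of Lemma 2

By the definition of $\Delta$, the process $\lambda^\top S_t+h(Z_t)+D_t-Ct$ is a martingale with bounded increments, started at zero. Its expectation at $T_b$ is therefore zero. Now $\lambda^\top S_{T_b}=I_{T_b}+\min_jS^j_{T_b}$, the minimum lies in $[b,b+L]$, and $h$ is bounded. This gives (4). The bound on $V(b)$ follows from $I,D\ge0$. $\square$

### A.3 Proof of Proposition 3

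Run the greedy tour policy forever. Let $0=t_0<t_1<\cdots$ be the tour boundaries, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$. Since $\Gamma$ is finite, some constant $J\ge\eta$ bounds the norms of the increments of both $S$ and $PS$ over a tour. Put
$$\rho_k=\|PS_{t_k}\|,\qquad U_k=\lambda^\top S_{t_k}-b-J .$$
Both sequences move by at most $J$ per tour. Expanding the square and applying (3) gives
$$\mathbb E_k\rho_{k+1}^2\le\rho_k^2-2\eta\rho_k+J^2.\tag{6}$$
Along a tour the slacks vanish and $h$ telescopes, so
$$\mathbb E_k[U_{k+1}-U_k]=C(t_{k+1}-t_k)\ge C.\tag{7}$$

Let $\kappa$ be the first $k$ with $\min_jS^j_{t_k}\ge b$. Then $T_b\le t_\kappa$, with $t_\infty=\infty$. Fix $n$, and set $N=\kappa\wedge n$ and $m=\mathbb Et_N<\infty$. By monotone convergence, it suffices to bound $m$ uniformly in $n$.

Since $N\le\kappa$, we have $\min_jS^j_{t_N}\le b+J$. Hence $U_N\le I_{t_N}=-\min_j(PS_{t_N})^j\le\rho_N$. Together with (7), summed up to $N$, this gives
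$$Cm=b+J+\mathbb EU_N,\qquad U_N\le\rho_N.\tag{8}$$

By (6), $\rho_k^2-J^2k$ is a supermartingale, so $\mathbb E\rho_N^2\le J^2\,\mathbb EN\le J^2m$. Then (8) yields
$$Cm\le b+J+J\sqrt m .$$
This forces $m=O(b)$, and substituting back gives $m\le b/C+O(\sqrt b)$. $\square$

### A.4 Proof of Theorem 4(a)

Keep the notation of A.3, now with $\eta>0$. By (8), it suffices to show $\mathbb EU_N\le K$ uniformly in $b$ and $n$. Set
$$\bar\rho=\frac{J^2}{\eta},\qquad \alpha=\frac{\eta}{16J^2},\qquad \beta=\frac{\alpha\eta}{4J},\qquad W_k=\alpha\rho_k+\beta U_k .$$
Because $\eta\le J$, the increment $\xi=W_{k+1}-W_k$ satisfies $|\xi|\le2\alpha J\le1$.

Suppose $\rho_k\ge\bar\rho$, so that also $\rho_k\ge\eta$. Then (6) gives $\mathbb E_k\rho_{k+1}^2\le(\rho_k-\eta/2)^2$, whence $\mathbb E_k\rho_{k+1}\le\rho_k-\eta/2$. Using $\mathrm e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_k\mathrm e^{\xi}\le1-\frac{\alpha\eta}2+\beta J+4\alpha^2J^2=1 .$$
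If instead $\rho_k<\bar\rho$, then $W_{k+1}\le\alpha\bar\rho+1+\beta U_k$. In both cases,
$$\mathbb E_k\mathrm e^{W_{k+1}}-\mathrm e^{W_k}\le \mathrm e^{\alpha\bar\rho+1}\,\mathrm e^{\beta U_k}.$$
On the other hand, (7) and $\mathrm e^x\ge1+x$ give
$$\mathbb E_k\mathrm e^{\beta U_{k+1}}-\mathrm e^{\beta U_k}\ge\beta C\,\mathrm e^{\beta U_k}.$$
With $A=\mathrm e^{\alpha\bar\rho+1}/(\beta C)$, it follows that
$$F_k=\mathrm e^{\beta U_k}\big(\mathrm e^{\alpha\rho_k}-A\big)$$
is a supermartingale. Also $F_0\le1$, since $\rho_0=0$ and $U_0<0$.

The continuous function $u\mapsto u-\mathrm e^{\beta u}(\mathrm e^{\alpha u}-A)$ tends to $-\infty$ as $u\to\pm\infty$, so it is bounded above by some $K$. Since $U_N\le\rho_N$, we get $U_N\le K+F_N$. Optional stopping gives $\mathbb EU_N\le K+1$. Hence $\mathbb ET_b\le b/C+O(1)$, and Lemma 2 supplies the matching lower bound on $V(b)$. $\square$

### A.5 Proof of Theorem 4(b)

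Fix a policy for which $T=T_b$ has finite mean. Write $\nu=\underline\nu(v)>0$ and $\mathcal E=1+\mathbb EI_T+\mathbb ED_T$. Define
$$M_t=\sum_{s\le t}v^\top\big(X_s-d(e_s)\big),\qquad \langle M\rangle_t=\sum_{s\le t}\operatorname{Var}(v^\top X_s\mid\mathcal F_{s-1}).$$
Then $M$ is a martingale with bounded increments, and $M^2-\langle M\rangle$ is a martingale.

Delete simple cycles from the walk $e_1,\dots,e_t$ until a simple path remains. By (2), the walk has at most $KD_t$ noncritical steps, so at most $KD_t$ deleted cycles contain one. Each cycle, and the remaining path, has at most $|\mathcal Z|$ edges. Thus all but $K(1+D_t)$ steps belong to deleted cycles in $G^\circ$. On such a cycle the means $v^\top d(e)$ sum to zero, and the variances sum to at least $\nu$ times its length. Therefore, pathwise and for every $t$,
$$|v^\top S_t-M_t|\le K(1+D_t),\qquad \nu t\le\langle M\rangle_t+K(1+D_t).\tag{9}$$
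Moreover $|v^\top S_t|\le KI_t$, because $v^\top\mathbf 1=0$ and $0\le S_t^j-\min_\ell S_t^\ell\le I_t/\lambda_j$.

Let $\sigma=T\wedge\inf\{t:|M_t|\ge\sqrt b\}$. Optional stopping, Jensen's inequality and the first bound in (9) give
$$\mathbb E|M_\sigma|\le\mathbb E|M_T|\le K\mathcal E.\tag{10}$$
For $t\le\sigma$ we have $|M_t|\le K\sqrt b$, so bounded and monotone convergence give $\mathbb E\langle M\rangle_\sigma=\mathbb EM_\sigma^2$. The second bound in (9), with $D_\sigma\le D_T$, now yields
$$\nu\,\mathbb E\sigma\le\mathbb EM_\sigma^2+K\mathcal E\le K\sqrt b\;\mathbb E|M_\sigma|+K\mathcal E\le K\sqrt b\,\mathcal E.\tag{11}$$

Either $|M_\sigma|\ge\sqrt b$ or $\sigma=T$. In the second case $L\sigma\ge b$, since each coordinate of $S$ gains at most $L$ per step. In both cases,
$$b\le L\sigma+\sqrt b\,|M_\sigma| .$$
Taking expectations and using (10) and (11) gives $b\le K\sqrt b\,\mathcal E$, which is (5). Lemma 2 turns this into $V(b)\ge b/C+(c/C)\sqrt b-O(1)$, and Proposition 3 gives the matching upper bound. $\square$

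## B RELATED WORK AND COMPARISON OF PROOFS

**The source proof.** We retain, and have reproved, four elementary ingredients of Anonymous (2026): the relative-interior fact (2), the dual perturbation in A.1, the accounting identity, and the deletion of cycles in A.5. Its full-rank proof also uses feedback blocks rooted at $z_0$ and an exponential of the imbalance. Table 1 lists what is replaced. Its general $O(\sqrt b)$ bound holds without the assumptions of the dichotomy, whereas our Proposition 3 uses them.

Table 1: The steps of the two proofs.

| Step | Source paper | This paper |
|---|---|---|
| Policies | A macro-tour depending on $b$, and a separate feedback policy, both with connector estimates | One greedy rule on fixed Euler tours |
| $O(\sqrt b)$ upper bound | Rounding loss, Hoeffding bound, two-range tail sum | The drift inequality (6) |
| Full-rank upper bound | Uniform exponential moments, maximum over blocks, Azuma tail, late-block sum; gives $O(\log b)$ | One supermartingale; gives $O(1)$ |
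| Lower bound | Contradiction sequence, coboundary potential, extension past $T_b$, Burkholder, Paley–Zygmund, maximal Azuma, two-sided localization, Doob | Two moments at one stopping time; holds for all $b\ge1$ |

**Repeatable experiments.** With a single access state, Keener (1984) identifies a Gaussian correction under regularity conditions, and Lalley & Lorden (1986) obtain bounded excess under an inward drift condition. Peng & Cheng (2026) treat general finite menus, including degenerate noise, where other orders occur. They obtain bounded excess by replanning at halving budgets, with an exponential tail estimate at each stage. Their square-root lower bound (their Section 3) stops a martingale at a square-root radius and bounds its second moment through its first. We use that step in (10) and (11). They combine it with a compactness argument on empirical allocations, whose role is played here by the pathwise bound (9). These results concern freely repeatable experiments, and none of them is invoked in our proofs.

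**Steering and drift.** The greedy rule and the expansion (6) are those of approachability (Blackwell, 1956; Shimkin & Shwartz, 1993). Exponentiating a process with negative drift and bounded jumps is standard (Hajek, 1982). The positive circulation in A.1 is an instance of strict complementarity (Goldman & Tucker, 1956), proved there directly. What we add to these tools is the reduction to Euler tours and the weight $\mathrm e^{\beta U}$ in A.4, which discounts imbalance far from the threshold and so removes the logarithm.
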